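# Ranking Front-Door Adjustment Sets in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph often admits many front-door adjustment sets. They identify the same effect, but estimate it with different precision. We ask which rankings of these sets by asymptotic variance are compatible with a given graph. After a linear-time pruning step that never increases the variance, the answer is *all of them*. This holds in every graph, for Pearl's criterion as well as for the recent complete criterion. Nevertheless, there is a canonical choice. In linear time, we find a set whose variance exceeds that of the best set satisfying Pearl's criterion by at most the variance of a randomized trial. This bound is sharp, and every non-equivalent competitor can be worse by an unbounded amount. In linear Gaussian models, the same set is optimal whenever it explains at least half of the variance of the treatment. Otherwise a minimal set is optimal, but the optimum is NP-hard to approximate within any constant factor.

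## 1 Introduction

Many effects of scientific interest have to be estimated from observational data in which treatment and outcome have unmeasured common causes. Front-door (FD) adjustment (Pearl 1995) handles this situation by means of mediators. For a suitable set $\mathbf Z$, the effect of treatments $\mathbf X$ on an outcome $Y$ is

$$P(y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf z\mid \mathbf x)\sum_{\mathbf x'}P(y\mid \mathbf x',\mathbf z)\,P(\mathbf x').\tag{1}$$

Finding such sets is by now well understood. Jeong, Tian, and Bareinboim (2022) gave a polynomial-time algorithm for Pearl's criterion. Wienöbst, van der Zander, and Liśkiewicz (2024) compute the largest FD set, and also a minimal one, in linear time. Wu and Robeva (2026) weakened the criterion, and Freni, Henckel, and Weichwald (2026) made it complete. Van der Zander, Mohammadi, and Liśkiewicz (2026) extended the algorithms and showed how to find sets of minimum size.

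A researcher still has to choose one of possibly exponentially many sets. For covariate adjustment, the graph is a good guide. It orders many pairs of sets by asymptotic variance and, without hidden variables, determines an optimal set (Henckel, Perković, and Maathuis 2022; Rotnitzky and Smucler 2020).

Less is known for FD adjustment. Variance formulas for linear models are given by Kuroki (2000), Kuroki and Cai (2004), and Gupta, Lipton, and Childers (2021). Closest to our work, Raichev et al. (n.d.) develop a partial dominance relation for FD estimands. They note that structural rules may be insufficient and propose comparisons based on data. To our knowledge, it has not been asked *which rankings a graph permits*, nor how much can be lost by choosing from the graph alone.

```
    ┌─────── U ───────┐
    ↓                 ↓
    X ──→ A ──→ B ──→ Y ←── C
```

*Figure 1: Running example, with $U$ unobserved. There are six FD sets. All 24 rankings of $\{A\}$, $\{B\}$, $\{A,C\}$, $\{B,C\}$ occur. The algorithms of Wienöbst et al. return $\{A,B,C\}$ and $\{B\}$, while only $\{B,C\}$ has bounded regret.*

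We obtain three main results.

- Every set for which (1) holds can be pruned to a *tight* set without loss of precision. In every graph, every ranking of the tight sets occurs, and each of them can beat all others by an arbitrary factor (Theorem 1).
- Up to equivalence, exactly one FD set has bounded worst-case regret. We determine this regret exactly and find the set in linear time (Theorem 2). It appears as an intermediate result in the minimization algorithm of Wienöbst et al.
- In linear Gaussian models, this set or a minimal set is optimal, according to a simple threshold. Even with known parameters and no hidden variables, finding an approximately optimal FD set is NP-hard (Theorem 3).

Hence FD sets, although as easy to find as covariate adjustment sets, are harder to choose.

## 2 Preliminaries

**Graphs.** We fix a directed acyclic graph (DAG) $G$ with $n$ vertices and $m$ edges, a set of treatments $\mathbf X$, and an outcome $Y\notin\mathbf X$. Candidate sets $\mathbf Z$ are subsets of a given set $\mathbf R$ of usable variables, disjoint from $\mathbf X\cup\{Y\}$. We assume that there is a directed path from $\mathbf X$ to $Y$. The graphs $G_{\overline{\mathbf S}}$ and $G_{\underline{\mathbf S}}$ lack the edges into and out of $\mathbf S$, respectively.

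A *walk* may repeat vertices. It is *open* given $\mathbf S$ if its colliders are in $\mathbf S$ and its interior non-colliders are not. Two sets are d-separated by $\mathbf S$ exactly if no open walk joins them (Shachter 1998). A *trek* is a walk without colliders. Its edges point away from a *top* vertex.

**Criteria.** A set $\mathbf Z$ is an *FD set* if it satisfies Pearl's conditions:

- **FD(1).** Every directed path from $\mathbf X$ to $Y$ meets $\mathbf Z$.
- **FD(2).** $(\mathbf Z\perp\mathbf X)_{G_{\underline{\mathbf X}}}$.
- **FD(3).** $(\mathbf Z\perp Y\mid\mathbf X)_{G_{\underline{\mathbf Z}}}$.

By FD(2), no vertex of $\mathbf Z$ is an ancestor of $\mathbf X$. A *generalized FD (GFD) set* satisfies FD(2) and

- **GFD.** $(\mathbf X\perp Y\mid\mathbf Z)_{G_{\overline{\mathbf X}}}$.

We call $\mathbf Z$ *valid* if (1) holds in every causal model of $G$ with positive density. FD sets are GFD sets, GFD sets are valid, and valid sets satisfy conditions FD(1) and GFD (Wu and Robeva 2026; Freni et al. 2026).

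We need two conditions of the complete criterion. Let $\Pi$ be the latent projection of $G$ onto $\mathbf X\cup\mathbf Z\cup\{Y\}$. Its edges represent collider-free paths with interior outside this set, and it has the same separations among these vertices as $G$.

**Fact 1** (Freni et al. 2026, Theorem 4.10). *Let $\mathbf Z$ be valid.*

- **(N2)** *After deleting from $\Pi$ the edges $Y\to X$ and $Y\leftrightarrow X$ with $X\in\mathbf X$, the set $\mathbf Z$ separates $\mathbf X$ from $Y$.*
- **(N4)** *$\Pi$ has no path from $\mathbf Z$ to $Y$ whose interior is nonempty and consists of colliders in $\mathbf X$.*

**Estimation.** Until Section 6, a *model* is a strictly positive distribution on finite ranges that factorizes according to $G$, with $Y$ real-valued and non-constant. We fix the range of $\mathbf X$ and two values $\mathbf x_0,\mathbf x_1$ that differ in every coordinate. The target is $E[Y\mid do(\mathbf x_1)]-E[Y\mid do(\mathbf x_0)]$. Put

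$$\mu_{\mathbf Z}(\mathbf x,\mathbf z)=E[Y\mid\mathbf x,\mathbf z],\qquad \Delta_{\mathbf Z}(\mathbf z)=P(\mathbf z\mid\mathbf x_1)-P(\mathbf z\mid\mathbf x_0),\qquad w_{\mathbf Z}(\mathbf x,\mathbf z)=\frac{\Delta_{\mathbf Z}(\mathbf z)}{P(\mathbf z\mid\mathbf x)},$$

$$\xi_{\mathbf Z}(\mathbf z)=\sum_{\mathbf x}\mu_{\mathbf Z}(\mathbf x,\mathbf z)P(\mathbf x),\qquad \eta_{\mathbf Z}(\mathbf x)=\sum_{\mathbf z}\mu_{\mathbf Z}(\mathbf x,\mathbf z)\Delta_{\mathbf Z}(\mathbf z).$$

By the delta method, inserting empirical frequencies into (1) gives an estimator with asymptotic variance

$$\sigma^2(\mathbf Z)=\underbrace{E\big[w_{\mathbf Z}^2\,(Y-\mu_{\mathbf Z})^2\big]}_{T_1(\mathbf Z)}+\underbrace{\sum_{i=0,1}\frac{\operatorname{Var}(\xi_{\mathbf Z}\mid\mathbf x_i)}{P(\mathbf x_i)}}_{T_2(\mathbf Z)}+\underbrace{\operatorname{Var}\eta_{\mathbf Z}}_{T_3(\mathbf Z)}.\tag{2}$$

The three terms come from estimating $\mu_{\mathbf Z}$, $P(\mathbf z\mid\mathbf x)$ and $P(\mathbf x)$. Their sum is also the nonparametric efficiency bound for the FD functional (Fulcher et al. 2020).

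As a yardstick we use the asymptotic variance of the difference in means in a randomized trial with the same treatment proportions:

$$\sigma^2_{\rm RCT}=\sum_{i=0,1}\frac{\operatorname{Var}(Y\mid do(\mathbf x_i))}{P(\mathbf x_i)}.$$

## 3 Pruning Front-Door Adjustment Sets

We first remove the variables that carry no additional information on the outcome.

**Definition 1.** The *core* of $\mathbf Z$ consists of those of its vertices that are reached from $Y$ by a walk open given $\mathbf X\cup\mathbf Z$. A valid set is *tight* if it equals its core.

**Lemma 1.** *Let $\mathbf Z$ be valid with core $\mathbf K$.*

*(a) We have $(Y\perp\mathbf Z\setminus\mathbf K\mid\mathbf X\cup\mathbf K)_G$. Every set between $\mathbf K$ and $\mathbf Z$ has core $\mathbf K$, and $\mathbf K$ is tight.*

*(b) Every vertex of $\mathbf K$ is reached from $Y$ by a walk that is open given $\mathbf Z$, avoids $\mathbf X$, does not return to $Y$, and has its colliders in $\mathbf K$.*

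*(c) If $\mathbf Z$ is an FD set, then so is $\mathbf K$. In this case, $\mathbf K$ consists of the vertices of $\mathbf Z$ with a directed path to $Y$ that avoids $\mathbf X$ and the rest of $\mathbf Z$.*

*Proof.* (a) Let $\mathbf K\subseteq\mathbf Z'\subseteq\mathbf Z$. A walk from $Y$ that is open given $\mathbf X\cup\mathbf Z'$ cannot meet $\mathbf Z\setminus\mathbf K$, because its prefix up to the first such vertex would be open given $\mathbf X\cup\mathbf Z$. So the same walks from $Y$ are open for all these $\mathbf Z'$. This gives the separation and the claim on cores. By the separation, $\mathbf Z\setminus\mathbf K$ can be summed out of (1), so $\mathbf K$ is valid.

(b) A vertex $V\in\mathbf K$ is d-connected to $Y$ given $\mathbf X\cup\mathbf Z\setminus\{V\}$. Hence $\Pi$ has a path from $V$ to $Y$ whose interior vertices are all colliders. Suppose it contains a treatment, and let $X$ be the one nearest to $Y$. If $X$ is next to $Y$, then the maximal run of treatments ending in $X$, together with its two neighbors, violates (N4). Otherwise the subpath from $X$ to $Y$ violates (N2).

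So the path avoids $\mathbf X$, and expanding its edges gives the walk. The prefixes of this walk show that its colliders are in $\mathbf K$.

(c) Take a walk from $Y$ to $\mathbf Z$ that is open given $\mathbf X\cup\mathbf Z$, and let $V$ be its first vertex in $\mathbf Z$. By FD(3), the walk reaches $V$ through an edge out of $V$, so it ends there. It has no collider, since the collider nearest to $V$ would be a treatment descending from $V$. Thus it is a directed path from $V$ to $Y$, which proves the description of $\mathbf K$.

FD(1) holds for $\mathbf K$ because the last vertex of $\mathbf Z$ on a directed path to $Y$ is in $\mathbf K$. FD(2) passes to subsets. A walk violating FD(3) for $\mathbf K$ would, by the above, reach its first vertex of $\mathbf Z$ through an edge out of $\mathbf K$, and $G_{\underline{\mathbf K}}$ has no such edge. ∎

By (b), the core is computed by a Bayes-Ball search (Shachter 1998). We spell it out because the order of its queries will matter.

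> **Algorithm 1:** Computing the core of a valid set $\mathbf Z$ in time $O(n+m)$.
>
> 1. Run a breadth-first search from $Y$ on the states $(V,\mathrm{inc})$ and $(V,\mathrm{out})$ with $V\notin\mathbf X\cup\{Y\}$, scanning neighbors in a fixed order. A child is entered in state inc and a parent in state out.
> 2. When a vertex $V$ is reached for the first time, query whether $V\in\mathbf Z$.
> 3. From $Y$, and from $(V,\mathrm{out})$ with $V\notin\mathbf Z$, move to all parents and children. From $(V,\mathrm{inc})$, move to the parents if $V\in\mathbf Z$ and to the children otherwise.
> 4. Return the vertices whose query was answered with yes.

The next lemma adapts the comparison arguments of Rotnitzky and Smucler (2020).

**Lemma 2.** *Suppose $(Y\perp\mathbf Z\setminus\mathbf K\mid\mathbf X\cup\mathbf K)_G$ and $(\mathbf X\perp\mathbf K\setminus\mathbf Z\mid\mathbf Z)_G$. Then $T_1(\mathbf K)\le T_1(\mathbf Z)$ and $T_3(\mathbf K)=T_3(\mathbf Z)$ in every model. If $\mathbf K\subseteq\mathbf Z$, then also $T_2(\mathbf K)=T_2(\mathbf Z)$.*

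*Proof.* The two separations give

$$P(\mathbf k\mid\mathbf x,\mathbf z)=P(\mathbf k\mid\mathbf z),\qquad \Delta_{\mathbf K}(\mathbf k)=\sum_{\mathbf z}P(\mathbf k\mid\mathbf z)\Delta_{\mathbf Z}(\mathbf z),\qquad \mu_{\mathbf Z}(\mathbf x,\mathbf z)=\sum_{\mathbf k}P(\mathbf k\mid\mathbf z)\mu_{\mathbf K}(\mathbf x,\mathbf k).$$

Hence $\eta_{\mathbf K}=\eta_{\mathbf Z}$ and $w_{\mathbf K}=E[w_{\mathbf Z}\mid\mathbf X,\mathbf K]$. Let $\nu=\operatorname{Var}(Y\mid\mathbf X,\mathbf Z\cup\mathbf K)=\operatorname{Var}(Y\mid\mathbf X,\mathbf K)$. Conditioning and Jensen's inequality yield

$$T_1(\mathbf Z)\ge E[w_{\mathbf Z}^2\,\nu]\ge E[w_{\mathbf K}^2\,\nu]=T_1(\mathbf K).$$

If $\mathbf K\subseteq\mathbf Z$, then $\mu_{\mathbf Z}=\mu_{\mathbf K}$ and so $\xi_{\mathbf Z}=\xi_{\mathbf K}$. ∎

**Corollary 1.** *Replacing a valid set by its core never increases $\sigma^2$.*

We do not claim this pruning step as new. It corresponds to removal rule A of Freni et al. (2026), and structural dominance rules for FD estimands are given by Raichev et al. (n.d.).

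**Proposition 1.** *The tight FD sets can be listed with delay $O(n(n+m))$.*

*Proof.* We backtrack over the answers to the queries of Algorithm 1, in the manner of van der Zander, Liśkiewicz, and Textor (2019). A branch is entered only if some FD set contains all vertices answered with yes and none answered with no. This can be tested in time $O(n+m)$ (Wienöbst et al. 2024, Theorem 2). The tree has depth at most $n$ and no dead ends. Its leaves correspond one-to-one to the cores of FD sets, which by Lemma 1 are the tight FD sets. ∎

In Fig. 1, the sets $\{A,B\}$ and $\{A,B,C\}$ have cores $\{B\}$ and $\{B,C\}$. The other four FD sets are tight.

## 4 Realizing Every Ranking of the Tight Sets

We now show that the graph places no constraint on the order of the tight sets.

**Theorem 1.** *Let $\mathcal T$ be the family of all tight valid sets.*

*(a) For every $f:\mathcal T\to\mathbb R$ and $\varepsilon>0$, there are a model and a constant $b$ such that*

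$$|\sigma^2(\mathbf Z)-b-f(\mathbf Z)|<\varepsilon\quad\text{for all }\mathbf Z\in\mathcal T.$$

*In particular, every strict ranking of $\mathcal T$ is the ranking by variance in some model.*

*(b) For every $\mathbf Z_0\in\mathcal T$ and $c>0$, there is a model with $\sigma^2(\mathbf Z)>c\,\sigma^2(\mathbf Z_0)$ for all other $\mathbf Z\in\mathcal T$.*

The idea is that predicting $Y$ better moves variance from $T_1$ to $T_2$. This helps if the mediators depend strongly on the treatment, and hurts if they depend on it weakly. We let both cases occur in one model.

Our variables are tuples of coordinates, and a *sign* is an element of $\{\pm1\}$. We use two components.

**Gadgets.** Like the completeness proofs for d-separation (e.g., Meek 1995), we build a distribution along a walk. The colliders cut the walk into treks. The top vertices of these treks draw independent uniform signs $r_0,\dots,r_k$, which are copied along the treks.

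Each occurrence of a vertex on the walk adds one coordinate to that vertex. A collider stores only the product $r_{i-1}r_i$ of the two signs it receives. Any other occurrence stores the sign of its trek. Then:

- **(P1)** The coordinates at the colliders and at the last vertex have product $r_0$.
- **(P2)** The coordinates at the colliders are jointly independent of $r_0$.

**Signals.** Let $\mathbf X$ be uniform and ignore its parents, and put $\kappa=1/P(\mathbf x_0)+1/P(\mathbf x_1)$. For $X\in\mathbf X$, consider the sign that is $+1$ exactly if $X$ has the value it takes in $\mathbf x_1$. A *signal* $J$ with noise $\delta\in(0,\frac12]$ is this sign, flipped with probability $\delta$.

If a set reveals $J$ and otherwise only variables independent of $(\mathbf X,J)$, its weight is $w=(1-2\delta)J/P(J\mid\mathbf X)$. Therefore

$$E[w^2]=\lambda(\delta):=\frac{(1-2\delta)^2}{\delta(1-\delta)},$$

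which takes every value in $[0,\infty)$.

A *test model* combines the two components as follows.

1. Fix a directed path to $Y$ that meets $\mathbf X$ only in its first vertex $X$. Its second vertex draws a uniform bit $L$ and a signal $J$ of $X$ with noise $\delta_L$. All interior vertices of the path store $(L,J)$. By FD(1), every valid set reveals this pair.
2. Place independent gadgets on walks that start at $Y$, do not return to $Y$, and avoid $\mathbf X$. Partition them into nonempty groups. For a group $g$, let $o_g$ be the product of the signs $r_0$ of its gadgets.
3. For given coefficients $a_{l,g}$, the value of the outcome is $\sum_g a_{L,g}\,o_g$. The gadget coordinates of $Y$ are attached to this value as a label.

Let $N_g(\mathbf Z)=\operatorname{Var}E[o_g\mid\mathbf Z]$.

**Lemma 3.** *In a test model, every valid set $\mathbf Z$ satisfies*

$$\sigma^2(\mathbf Z)=\frac12\sum_{l=0,1}\sum_g a_{l,g}^2\Big[\lambda(\delta_l)\big(1-N_g(\mathbf Z)\big)+\kappa N_g(\mathbf Z)\Big].\tag{3}$$

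*Proof.* The set $\mathbf Z$ consists of $(L,J)$ and of gadget coordinates, and the latter are independent of $(\mathbf X,L,J)$. So $w_{\mathbf Z}$ is a function of $(\mathbf X,L,J)$ with $E[w_{\mathbf Z}^2\mid L=l]=\lambda(\delta_l)$. Moreover,

$$\mu_{\mathbf Z}=\xi_{\mathbf Z}=\sum_g a_{L,g}E[o_g\mid\mathbf Z].$$

The groups are independent. Given $(\mathbf X,L,J)$, the variable $\xi_{\mathbf Z}$ therefore has mean zero and second moment $\sum_g a_{L,g}^2N_g(\mathbf Z)$, while $Y-\mu_{\mathbf Z}$ has second moment $\sum_g a_{L,g}^2(1-N_g(\mathbf Z))$. In particular $\eta_{\mathbf Z}=0$. Since $L$ is uniform and independent of $\mathbf X$, inserting this into (2) gives (3). ∎

Test models are not strictly positive, and we have evaluated (2) on their support. The next lemma, proved in Appendix A, justifies this.

**Lemma 4.** *Consider conditional probability tables for $G$ on finite ranges, where $Y$ may carry a label. Suppose that the treatments are uniform and ignore their parents, that only one table depends on $\mathbf X$, and that changing $\mathbf X$ changes its entries by at most a finite factor. Then there is a sequence of models along which $\sigma^2_{\rm RCT}$ and all $\sigma^2(\mathbf Z)$ converge to their values under these tables.*

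It remains to choose groups for which the functions $N_g$ are linearly independent on $\mathcal T$. The key step is to view Algorithm 1 as a decision tree.

**Lemma 5.** *There are a linear order $\succ$ on $\mathcal T$ and one group of gadgets for each $\mathbf K\in\mathcal T$ such that $N_{\mathbf K}(\mathbf K)=1$, and $N_{\mathbf K}(\mathbf Z)=0$ whenever $\mathbf K\succ\mathbf Z$.*

*Proof.* Algorithm 1 is deterministic, accesses its input set only through queries, and returns a tight set unchanged. Its runs on two distinct tight sets thus coincide up to a first query that is answered differently. Write $\mathbf K\succ\mathbf Z$ if $\mathbf K$ answers this query with yes. This is the lexicographic order of the answer sequences, and hence linear.

For each $V\in\mathbf K$, take the walk along which the run on $\mathbf K$ first reaches $V$. The group of $\mathbf K$ has one gadget on each of these walks. Their colliders and last vertices lie in $\mathbf K$. By (P1), $\mathbf K$ determines $o_{\mathbf K}$, so $N_{\mathbf K}(\mathbf K)=1$.

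Let $\mathbf K\succ\mathbf Z$, and let $V\in\mathbf K\setminus\mathbf Z$ be the vertex at which the runs part. All interior vertices of the walk to $V$ were queried earlier, with equal answers in both runs. So its non-colliders lie outside $\mathbf Z$, and $\mathbf Z$ sees only collider coordinates of this gadget. By (P2), the sign $r_0$ of this gadget is uniform given $\mathbf Z$ and all other gadgets. It is a factor of $o_{\mathbf K}$, so $E[o_{\mathbf K}\mid\mathbf Z]=0$. ∎

*Proof of Theorem 1.* We use the groups of Lemma 5 and $\delta_0=\frac12$, so that $\lambda(\delta_0)=0$.

(a) Choose $\delta_1$ with $\lambda(\delta_1)=2\kappa$. Then (3) becomes

$$\sigma^2(\mathbf Z)=\kappa\sum_{\mathbf K}a_{1,\mathbf K}^2+\frac\kappa2\sum_{\mathbf K}\big(a_{0,\mathbf K}^2-a_{1,\mathbf K}^2\big)N_{\mathbf K}(\mathbf Z).$$

The matrix $(N_{\mathbf K}(\mathbf Z))$ is triangular with unit diagonal. Hence $f=\sum_{\mathbf K}u_{\mathbf K}N_{\mathbf K}$ on $\mathcal T$ for some reals $u_{\mathbf K}$. Choose the coefficients with $a_{0,\mathbf K}^2-a_{1,\mathbf K}^2=2u_{\mathbf K}/\kappa$ and apply Lemma 4.

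(b) Put $a_{1,\mathbf Z_0}=1$ and $a_{0,\mathbf K}=t$ for all $\mathbf K\succ\mathbf Z_0$. Set the other coefficients to zero. By (3), $\sigma^2(\mathbf Z_0)=\kappa/2$. Sets above $\mathbf Z_0$ have variance at least $t^2\kappa/2$, and sets below it have variance at least $\lambda(\delta_1)/2$. Take $t$ large and $\delta_1$ small, and apply Lemma 4. ∎

In Fig. 1, scanning $B$ before $C$ gives $\{B,C\}\succ\{B\}\succ\{A,C\}\succ\{A\}$.

Theorem 1 also settles when an analogue of the optimal covariate adjustment set exists.

**Corollary 2.** *Some FD set has the smallest variance among FD sets in all models if and only if there is exactly one tight FD set. This can be decided in time $O(n(n+m))$. The same equivalence holds for valid sets.*

*Proof.* A unique tight set is optimal by Lemma 1 and Corollary 1. Conversely, the core of an optimal set is optimal, and by Theorem 1 any other tight set would beat it in some model. The run time follows from Proposition 1. ∎

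## 5 A Linear-Time Algorithm for Finding a Set of Minimum Regret

Since a best set need not exist, we look for a set that is never much worse than the best. Let $\mathcal F$ be one of the following two families, and assume that it is nonempty.

- The FD sets.
- The GFD sets consisting of ancestors of $Y$. This family contains all tight FD sets (Lemma 1) and all minimal valid sets (van der Zander et al. 2026, Lemma 5 and Theorem 52).

Both families are closed under taking cores. For the second, note that a core is valid and inherits FD(2). Both have a largest member $\mathbf Z_{\max}$, computable in time $O(n+m)$ (Wienöbst et al. 2024, Algorithm 2; van der Zander et al. 2026, Algorithm 1).

> **Algorithm 2:** Finding a set of minimum regret in time $O(n+m)$.
>
> 1. Compute $\mathbf Z_{\max}$.
> 2. Return its core $\mathbf Z^*$, computed by Algorithm 1.

In both cases, $\mathbf Z^*$ consists of ancestors of $Y$. For FD sets, Lemma 1(c) shows that it is the auxiliary set $\mathbf Z_{\rm An}$ in Algorithm 3 of Wienöbst et al. Like the optimal covariate sets of Smucler, Sapienza, and Rotnitzky (2022), it lies as close to $Y$ as possible.

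**Definition 2.** The *regret* of $\mathbf Z\in\mathcal F$ is the supremum over all models of

$$\Big(\sigma^2(\mathbf Z)-\min_{\mathbf Z'\in\mathcal F}\sigma^2(\mathbf Z')\Big)\Big/\sigma^2_{\rm RCT}.$$

**Theorem 2.** *Let $\mathbf Z\in\mathcal F$.*

*(a) In every model, $\sigma^2(\mathbf Z^*)\le\sigma^2(\mathbf Z)+\sigma^2_{\rm RCT}$.*

*(b) The regret of $\mathbf Z^*$ is $0$ if it is the only tight set in $\mathcal F$, and exactly $1$ otherwise.*

*(c) If $\mathbf Z\supseteq\mathbf Z^*$ and $(\mathbf X\perp\mathbf Z\setminus\mathbf Z^*\mid\mathbf Z^*)_G$, then $\sigma^2(\mathbf Z)=\sigma^2(\mathbf Z^*)$ in every model. Otherwise, the regret of $\mathbf Z$ is infinite.*

The upper bound rests on two separations.

**Lemma 6.** *Every $\mathbf Z\in\mathcal F$ satisfies $(Y\perp\mathbf Z\setminus\mathbf Z^*\mid\mathbf X\cup\mathbf Z^*)_G$ and $(\mathbf X\perp\mathbf Z^*\setminus\mathbf Z\mid\mathbf Z)_G$.*

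*Proof.* The first statement follows from Lemma 1(a), because $\mathbf Z\subseteq\mathbf Z_{\max}$.

Suppose that the second fails. Take a shortest walk from $\mathbf X$ to some $V\in\mathbf Z^*\setminus\mathbf Z$ that is open given $\mathbf Z$. It meets $\mathbf X$ only at its start. Its first trek ends in $\mathbf Z_{\max}$, so by FD(2) its first edge points away from $\mathbf X$.

Append the walk between $V$ and $Y$ that Lemma 1(b) provides for $\mathbf Z_{\max}$. We obtain a walk from $\mathbf X$ to $Y$ in $G_{\overline{\mathbf X}}$ with non-colliders outside $\mathbf Z$ and colliders in $\mathbf Z\cup\mathbf Z^*$. The vertices of $\mathbf Z^*$ are ancestors of $Y$ but not of $\mathbf X$, so they remain ancestors of $Y$ in $G_{\overline{\mathbf X}}$.

Thus the walk stays among the ancestors of $\mathbf X\cup\mathbf Z\cup\{Y\}$ in $G_{\overline{\mathbf X}}$. Skipping its colliders gives a walk that avoids $\mathbf Z$ in the moral graph of these ancestors. By the moralization criterion for d-separation (Lauritzen et al. 1990), $\mathbf Z$ violates condition GFD, a contradiction. ∎

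*Proof of Theorem 2.* By (1), the law of $Y$ under $do(\mathbf x_i)$ is a mixture, with weights $P(\mathbf z^*\mid\mathbf x_i)$, of laws with means $\xi_{\mathbf Z^*}(\mathbf z^*)$. The law of total variance gives $T_2(\mathbf Z^*)\le\sigma^2_{\rm RCT}$. By Lemmas 2 and 6, the other two terms of (2) are no larger for $\mathbf Z^*$ than for $\mathbf Z$. This proves (a).

For (b) and (c) we distinguish two cases.

*Case 1: there is a vertex $V\in\mathbf Z^*\setminus\mathbf Z$.* Take the test model with $\delta_0=\delta_1=\delta$, coefficients $1$, and a single gadget on the walk to $V$ that Lemma 1(b) provides for $\mathbf Z_{\max}$. Then $N(\mathbf Z^*)=1$ by (P1) and $N(\mathbf Z)=0$ by (P2). Hence

$$\sigma^2(\mathbf Z^*)=\kappa=\sigma^2_{\rm RCT},\qquad\sigma^2(\mathbf Z)=\lambda(\delta).$$

By Lemma 4, letting $\delta\to0$ shows that $\mathbf Z$ has infinite regret. Taking $\delta=\frac12$ shows that $\mathbf Z^*$ has regret at least $1$. By Lemma 1(a), every tight set in $\mathcal F$ other than $\mathbf Z^*$ falls under this case. Together with (a) and Corollary 1, this proves (b).

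*Case 2: $\mathbf Z\supseteq\mathbf Z^*$.* Then $\mathbf Z$ has core $\mathbf Z^*$, so $\mu_{\mathbf Z}=\mu_{\mathbf Z^*}$. If the separation in (c) holds, then also $w_{\mathbf Z}=w_{\mathbf Z^*}$, and the variances agree.

Otherwise, take a shortest walk from $\mathbf X$ to $\mathbf Z\setminus\mathbf Z^*$ that is open given $\mathbf Z^*$. Its interior avoids both of these sets. It also avoids $Y$, since otherwise its last vertex would be in the core of $\mathbf Z$. By FD(2), it starts with an edge out of a treatment $X$.

Place a gadget on this walk, with $r_0$ replaced by a signal $J$ of $X$ with noise $\delta$ that is drawn at the second vertex. The vertex $X$ gets no coordinate. Let $Y$ be an independent uniform sign.

The set $\mathbf Z^*$ sees only the collider coordinates, which are independent of $(\mathbf X,J)$, so $\sigma^2(\mathbf Z^*)=0$. The set $\mathbf Z$ reveals exactly $(J,r_1,\dots,r_k)$, so $\sigma^2(\mathbf Z)=\lambda(\delta)$. As $\sigma^2_{\rm RCT}=\kappa$, Lemma 4 shows that the regret of $\mathbf Z$ is infinite. ∎

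In Fig. 1, we have $\mathbf Z^*=\{B,C\}$. The minimal set $\{B\}$ falls under Case 1 and the largest set $\{A,B,C\}$ under Case 2. Both have infinite regret.

Theorem 2 does not extend to the family of all valid sets. Consider the graph consisting of $X\to M\to Y$ and $X\to W\to C\leftarrow U\to Y$, with $\mathbf R=\{M,W,C\}$. Its valid sets are $\{M\}$, $\{M,W\}$ and $\{M,W,C\}$. A test model with one gadget on $Y\leftarrow U\to C$ gives them variances $\lambda(\delta),\lambda(\delta),\kappa$. A signal in $W$ alone, with an independent sign as outcome, gives $0,\lambda(\delta),\lambda(\delta)$. So all three have infinite regret.

## 6 Finding the Best Set in Linear Models

We finally ask how hard the choice is when the distribution is known. Consider a single treatment $X$ and a linear model with independent Gaussian errors of positive variance. Let $\alpha$ be the coefficient vector in the regression of $\mathbf Z$ on $X$, and let $\beta$ be that of $\mathbf Z$ in the regression of $Y$ on $(\mathbf Z,X)$. The FD estimator is the product $\hat\alpha^\top\hat\beta$ of the least-squares estimates.

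Put $v=\operatorname{Var}X$, $\Sigma=\operatorname{Cov}(\mathbf Z\mid X)$, and

$$s(\mathbf Z)=\operatorname{Var}(Y\mid X,\mathbf Z),\qquad q(\mathbf Z)=v\,\alpha^\top\Sigma^{-1}\alpha=\frac{v}{\operatorname{Var}(X\mid\mathbf Z)}-1.$$

The two estimates are asymptotically independent, with covariances $\Sigma/v$ and $s(\mathbf Z)\Sigma^{-1}$. Since $\beta^\top\Sigma\beta=s(\emptyset)-s(\mathbf Z)$, the known variance formula (cf. Kuroki 2000; Gupta et al. 2021) takes the form

$$v\,\sigma^2_{\rm lin}(\mathbf Z)=s(\emptyset)+s(\mathbf Z)\big(q(\mathbf Z)-1\big).\tag{4}$$

**Theorem 3.** *Let $\mathcal F$ and $\mathbf Z^*$ be as in Section 5.*

*(a) If $\operatorname{Var}(X\mid\mathbf Z^*)\le v/2$, then $\mathbf Z^*$ minimizes $\sigma^2_{\rm lin}$ over $\mathcal F$. Otherwise, an inclusion-minimal member of $\mathcal F$ does.*

*(b) Given $G$ and rational model parameters, it is NP-hard to find a member of $\mathcal F$ whose variance is within any fixed factor of the minimum. This holds even if $\mathbf R$ contains all variables other than $X$ and $Y$.*

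*Proof.* By Lemma 6, $s(\mathbf Z)\ge s(\mathbf Z^*)>0$ and $q(\mathbf Z)\ge q(\mathbf Z^*)$ for all $\mathbf Z\in\mathcal F$. If $q(\mathbf Z^*)\ge1$, then $\mathbf Z^*$ therefore minimizes (4).

If $q(\mathbf Z^*)<1$, the minimum of (4) is below $s(\emptyset)$, so a minimizer $\mathbf Z$ has $q(\mathbf Z)<1$. Passing to a subset does not decrease $s$ and does not increase $q$. Hence a minimal member of $\mathcal F$ inside $\mathbf Z$ is a minimizer as well.

Part (b) is proved in Appendix B. ∎

In contrast, when all variables are observed, an optimal covariate adjustment set can be read off the graph without knowing any parameter (Henckel et al. 2022).

## 7 Conclusions

A causal graph tells us to prune a front-door set to its core, and it leaves the ranking of the resulting sets entirely open. It does determine a set of minimum regret, which is in general neither the largest nor a minimal one and can be found in linear time.

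Our results concern the asymptotic variance of formula (1). Estimators that exploit further constraints of the graph can be more precise, and small sets may have additional advantages in finite samples. The models of Theorem 1 use mediators with large ranges. It remains open which rankings occur when all variables are binary, and which non-constant approximation factors can be achieved in linear models.

## Appendix

### A Missing Proof of Section 4

*Proof of Lemma 4.* Let $P_0$ be the given distribution and $\Lambda$ the factor. Mix every table with the uniform distribution, giving the latter weight $\varepsilon$. Number the labels of $Y$ and add $\varepsilon$ times this number to its value. For small $\varepsilon>0$, the value of $Y$ determines its label, so we obtain a model $P_\varepsilon$.

The treatments remain uniform, and the table that depends on them still obeys the factor $\Lambda$. Hence $P_\varepsilon(\mathbf z\mid\mathbf x)\le\Lambda P_\varepsilon(\mathbf z\mid\mathbf x')$ for all $\mathbf Z,\mathbf z,\mathbf x,\mathbf x'$ and all small $\varepsilon\ge0$. It follows that $|w_{\mathbf Z}|\le\Lambda$. The functions $\mu_{\mathbf Z}$ and $\xi_{\mathbf Z}$ are uniformly bounded because $Y$ is.

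If $P_0(\mathbf z)>0$, then $P_0(\mathbf x,\mathbf z)>0$ for all $\mathbf x$. So $w_{\mathbf Z}$, $\mu_{\mathbf Z}$ and $\xi_{\mathbf Z}$ are defined at $\mathbf z$ under $P_0$ and converge there as $\varepsilon\to0$. If $P_0(\mathbf z)=0$, then the contributions of $\mathbf z$ to $T_1$, $T_2$ and $\eta_{\mathbf Z}$ are bounded multiples of probabilities that tend to zero. Thus (2) converges.

Finally, $\sigma^2_{\rm RCT}$ is continuous in the tables and in the values of $Y$. ∎

### B Missing Proof of Section 6

*Proof of Theorem 3(b).* We reduce from Hitting Set: given $S_1,\dots,S_r\subseteq\{1,\dots,d\}$, find a smallest set $H$ that meets every $S_j$. This problem is equivalent to Set Cover and is NP-hard to approximate within any constant factor (Raz and Safra 1997). We may assume that every element occurs in some $S_j$. As singletons force their element, we may also assume $|S_j|\ge2$.

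Put $\ell=\sum_j|S_j|\ge d$ and $M=3\ell^2$. Order each $S_j$ cyclically, and let $p_j(i)$ be the predecessor of $i$ in $S_j$. With variables $U_{j,i}$ and $Q_{j,i}$ for all $i\in S_j$, the model is

$$W=\epsilon_W,\qquad X=W+\epsilon_X,\qquad U_{j,i}=\epsilon_{U_{j,i}},\qquad Q_{j,i}=X+M\big(U_{j,i}-U_{j,p_j(i)}\big)+\epsilon_{Q_{j,i}},$$

$$D_i=\frac1M\sum_{j:\,i\in S_j}Q_{j,i}+\epsilon_{D_i},\qquad Y=W+\sum_{i=1}^dD_i+\epsilon_Y.$$

The errors $\epsilon_W$ and $\epsilon_X$ have variance $\frac12$, the error $\epsilon_Y$ has variance $d-\frac14$, and all others have variance $1$. The graph has one edge for each nonzero coefficient.

We have $v=1$ and $\operatorname{Var}(W\mid X)=\frac14$. The variables $U_{j,i}$ cancel in $\sum_{i\in S_j}Q_{j,i}$, so $s(\emptyset)=2d+\ell/M^2$.

*From sets in $\mathcal F$ to hitting sets.* Let $\mathbf Z\in\mathcal F$ and $H=\{i:D_i\in\mathbf Z\}$. By FD(2), $W\notin\mathbf Z$. By FD(1), $\mathbf Z$ contains

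$$\mathbf Z_H=\{D_i:i\in H\}\cup\{Q_{j,i}:i\notin H\}.$$

The residual of $Y$ given $(X,\mathbf Z)$ is therefore $(W-X/2)+\sum_{i\notin H}\epsilon_{D_i}+\epsilon_Y$. So $s(\mathbf Z)=2d-|H|$, and (4) reads

$$\sigma^2_{\rm lin}(\mathbf Z)=|H|+\ell/M^2+(2d-|H|)\,q(\mathbf Z).\tag{5}$$

If $H$ misses some $S_j$, then $\mathbf Z$ determines $\sum_{i\in S_j}Q_{j,i}$. This sum is $|S_j|X$ plus independent noise of variance $|S_j|$. Then $q(\mathbf Z)\ge|S_j|$, and (5) exceeds $d$. In every case, $H$ or $\{1,\dots,d\}$ is thus a hitting set of size at most $\sigma^2_{\rm lin}(\mathbf Z)$.

*From hitting sets to sets in $\mathcal F$.* Let $H$ be a hitting set. The set $\mathbf Z_H$ consists of ancestors of $Y$ and satisfies FD(1). It satisfies FD(2) because, in $G_{\underline X}$, every path from $X$ to $\mathbf Z_H$ has the collider $Y$. It satisfies FD(3) because, in $G_{\underline{\mathbf Z_H}}$, every path from $Y$ to $\mathbf Z_H$ has the non-collider $X$. So $\mathbf Z_H\in\mathcal F$.

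Write $\mathbf Z_H=\alpha X+B\epsilon$, where $\epsilon$ collects the errors of the variables $U$, $Q$ and $D$. Then $\Sigma=BB^\top$. Since $B^\top\Sigma^{-1}B$ is an orthogonal projection, any vector $u$ with $Bu=\alpha$ gives $q(\mathbf Z_H)\le\|u\|^2$.

To construct $u$, pick $i_j\in S_j\cap H$ for each $j$. Shift $\epsilon_{U_{j,i}}$ by $t/M$ if $i$ comes $t$ steps after $i_j$, where $0\le t<|S_j|$. This shifts $Q_{j,i}$ by $1$ for $i\ne i_j$, and it shifts $Q_{j,i_j}\notin\mathbf Z_H$ by $1-|S_j|$. In addition, shift $\epsilon_{D_i}$ by $\sum_{j:\,i_j=i}|S_j|/M$.

Together, these shifts move $\mathbf Z_H$ exactly as a unit change of $X$ does. Hence

$$q(\mathbf Z_H)\le\|u\|^2\le(\ell^3+\ell^2)/M^2,$$

and (5) gives $\sigma^2_{\rm lin}(\mathbf Z_H)\le|H|+5\ell^4/M^2\le2|H|$.

Consequently, a member of $\mathcal F$ within a factor $c$ of the minimum variance yields a hitting set within a factor $2c$ of the minimum size. ∎
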